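# Conflict-Free Compilation of Alternating Büchi Automata for Universal Quantification Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which specifications can be compiled into conflict-free alternating automata. Conflict-freeness is a syntactic condition under which a proposition can be quantified separately in each state. Akshay, Cantarella, Chakraborty, Finkbeiner and Metzger introduced an existential and a universal version and gave compilation algorithms for safety automata. We use their existential condition and take the universal condition to be its exact dual. We show that universal compilation under Büchi acceptance is not always possible: a short LTL formula has no universally conflict-free alternating Büchi automaton of any size. Moreover, it is undecidable whether a given LTL formula has such an automaton, even over a single proposition. When one exists, its size has no computable bound. The same holds for existential conflicts under co-Büchi acceptance, and for both kinds of conflict under weak acceptance.

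## 1 Introduction

Knowledge compilation rewrites a model into a form on which a hard operation becomes easy. For existential quantification of Boolean formulas, such forms include decomposable negation normal form (Darwiche 2001) and its weak variant, in which different conjuncts never contain complementary literals (Akshay et al. 2018). Every Boolean function has a representation in these forms, so the only concern is its cost.

Akshay et al. (2026) brought this approach to automata on infinite words. They quantify a proposition $p$ *state-wise*, that is, in each transition formula separately. Existential quantification can then go wrong if parallel branches require $p$ and $\neg p$ at the same time. Automata without such conflicts form their target language for $\exists p$, and a dual condition serves for $\forall p$. They give exponential constructions for safety automata. They leave Büchi acceptance to future work and single out the universal case as the difficult one.

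This raises a question that has no Boolean counterpart: *which specifications have a conflict-free automaton at all?*

For $\exists p$, every Büchi automaton can be compiled by removing alternation (Miyano and Hayashi 1984). For $\forall p$, removing alternation does not work, because universal Büchi automata cannot express $\mathsf{FG}\,p$. This does not settle the question, since $\mathsf{FG}\,p$ has an alternating automaton that never mentions $\neg p$. Even $\mathsf{FG}\,p\vee\mathsf{FG}\,\neg p$ can be compiled. Its negation is $\mathsf{GF}(p\wedge\mathsf X\neg p)$. A weak automaton for the negation can guess whether to look for witnesses at even or at odd positions, after which it never reads $p$ and $\neg p$ at the same time. Its dual is the required automaton.

We show that such repairs can fail. Our running example is

$$\varphi=\mathsf{FG}\Big(r\to\mathsf X\big(\neg r\ \mathsf U\ \big(a\wedge(p\leftrightarrow\mathsf X(\neg b\ \mathsf U\ (b\wedge p)))\big)\big)\Big).$$

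If $r$ starts a round, $a$ marks a question and $b$ marks an answer, then $\varphi$ says that almost every round contains a question whose value of $p$ is repeated by the next answer.

We then show that no algorithm recognizes the formulas that can be compiled. The closest results of this kind that we know are the undecidability of definability in positive first-order logic (Kuperberg 2023) and of regular 2-colorability of automatic graphs (Barceló, Figueira, and Morvan 2023). As in the latter, our reduction propagates a binary choice along the configuration graph of a machine. Here, however, the choice is not part of the problem statement and must be extracted from an arbitrary alternating automaton. For this we use the paths of Karchmer and Wigderson (1990), which lead from a gate that distinguishes two inputs to a literal that does so. We also simulate computations by single-bit changes, an idea familiar from reconfiguration problems (Gopalan et al. 2009).

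Our contributions are as follows.

- We prove a necessary condition for conflict-freeness that applies to co-Büchi automata of every size (Theorem 1).
- We deduce that $\varphi$ has no Büchi automaton that is universally conflict-free for $p$ (Theorem 2).
- We show that the existence of such an automaton is $\Sigma^0_1$-complete for LTL formulas over $\{p\}$, and that its size has no computable bound (Theorem 5 and Corollary 1). Both results extend to the dual case and to weak automata.

## 2 Preliminaries

**Alternating Automata.** Let $\Sigma$ be a finite set of variables with literals $L_\Sigma$. Letters are subsets of $\Sigma$. An automaton is a tuple $\mathcal A=(\Sigma,Q,q_0,\delta,F)$, where each $\delta(q)$ is a positive Boolean formula over $Q\cup L_\Sigma$. A *term* of $q$ is a minimal subset of $Q\cup L_\Sigma$ satisfying $\delta(q)$, with literals treated as independent atoms. States without terms can be replaced by *false*, repeatedly, so for nonempty languages we assume that every state has a term.

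An infinite path satisfies the *Büchi* condition if it visits $F$ infinitely often, and the *co-Büchi* condition otherwise. An automaton is *weak* if each strongly connected component of its state graph lies inside or outside $F$. A weak automaton can be presented with either condition.

The *dual* automaton exchanges $\wedge$ with $\vee$, *true* with *false*, each literal with its negation, and Büchi with co-Büchi. It recognizes the complement (Muller and Schupp 1987).

**Unfoldings.** The *transition graph* has vertices $(Q\cup L_\Sigma)\times\mathbb N$, where the second component is the *level*. It has an edge from $(q,i)$ to $(x,i+1)$ whenever $x$ belongs to a term of $q$. Paths are taken in this graph and can be shifted to other levels. *Disjoint* means vertex-disjoint.

An *(existential) unfolding* is obtained by starting at $(q_0,0)$ and choosing one term as the successors of each state vertex reached. Every vertex counts as its own descendant. An unfolding is an *accepting run* on $w$ if each of its literal vertices $(x,i+1)$ is true in $w[i]$ and all its infinite paths satisfy the acceptance condition. By memoryless determinacy, an accepting run exists if and only if an accepting run tree does (Emerson and Jutla 1991).

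**Backward Evaluation.** Let $\mathrm{Acc}(w)$ be the set of states that accept $w$. For a letter $a$ and $T\subseteq Q$, let $a\cdot T$ be the set of states having a term whose literals are true in $a$ and whose states lie in $T$. Extend this to finite words by $uv\cdot T=u\cdot(v\cdot T)$. Then $\mathrm{Acc}(uw)=u\cdot\mathrm{Acc}(w)$.

## 3 Normal Forms and Conflict-Freeness

Akshay et al. (2026) distinguish a semantic property from a syntactic condition for it. An automaton is in existential or universal *normal form* for $p$ if state-wise quantification gives the language of $\exists p.\mathcal A$ or $\forall p.\mathcal A$, respectively. The syntactic condition is the following.

**Definition 1 (Conflict-Freeness).** An automaton is *existentially conflict-free* for $p$ if no unfolding contains both $(p,i)$ and $(\neg p,i)$ for any $i$. It is *universally conflict-free* for $p$ if its dual is existentially conflict-free for $p$.

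The existential condition is theirs, unchanged. They describe the universal condition as its dual, but their formal definition chooses a minimal set of states meeting every term and then adds all literals. Read literally, it never enters $q$ in $(a\wedge q\wedge q')\vee(b\wedge q')$ and so misses conflicts below $q$. We therefore use the exact dual. Both conditions are decidable for a given automaton, by exploring the finitely many sets that occur as levels of unfoldings.

We first record what follows from standard constructions.

**Proposition 1.** *For every variable $p$, every $\omega$-regular language has an existentially conflict-free Büchi automaton, a universally conflict-free co-Büchi automaton, and a Büchi automaton in universal normal form.*

*Proof.* For the first claim, take a nondeterministic Büchi automaton. For the second, dualize one for the complement. For the third, take a Büchi automaton $\mathcal A$ for the language and form its disjunction with a Büchi automaton for $\forall p.\mathcal A$ that does not mention $p$. This preserves the language. State-wise quantification leaves the second disjunct unchanged and turns the first into an under-approximation of the second. ∎

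The last construction requires the result of the quantification in advance. Conflict-freeness is meant to avoid this. The case that remains is universal conflicts under Büchi acceptance. By duality, we work with existential conflicts under co-Büchi acceptance.

## 4 A Necessary Condition for Conflict-Freeness

A co-Büchi automaton that checks for infinitely many good rounds has to keep starting new branches. We show that these branches can be aligned, so that different parts of a round are checked at the same time in one unfolding.

### 4.1 Conflicting Pairs and Critical Paths

A *conflicting pair* consists of two disjoint paths that start in state vertices on the same level and end in $(p,i)$ and $(\neg p,i)$, for some $i$.

Fix $T\subseteq Q$ and a finite word $u$. For $i\le|u|$, a state vertex $(q,i)$ *holds for $u$* if $q\in u[i..]\cdot T$. A literal vertex $(x,i)$ with $1\le i\le|u|$ holds for $u$ if $x$ is true in $u[i-1]$. Otherwise the vertex *fails* for $u$. For $|u|=|v|$, a path is *critical for $(u,v)$* if all its vertices hold for $u$ and fail for $v$. All these notions are relative to $T$.

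**Lemma 1.**

1. *If a conflicting pair starts in two vertices of an unfolding, then the automaton is not existentially conflict-free for $p$.*
2. *From every vertex that holds for $u$ and fails for $v$, a path critical for $(u,v)$ leads to a literal.*

*Proof.* For (1), keep the choices of the unfolding before the starting level. At each state vertex of the two paths, choose a term containing the next vertex. This is possible because the paths are disjoint. Choose arbitrary terms elsewhere.

For (2), a state vertex on level $|u|$ holds for $u$ exactly when it holds for $v$. So a state vertex as in the statement lies on an earlier level and has a term whose elements all hold for $u$. One of these fails for $v$. Move to it and repeat. ∎

### 4.2 Test Systems

**Definition 2 (Test System).** A *test system* consists of nonempty words $\#$ and $d$ and a finite nonempty set of *tests* $\tau=(h_\tau,u_\tau,v_\tau)$. The word $h_\tau$ is the *question*, $u_\tau$ is the *right answer*, and $v_\tau$ is the *wrong answer*. All answers in the system have the same length. A *round* is a word

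$$\#\;h_{\tau_1}d^{k_1}z_1\cdots h_{\tau_j}d^{k_j}z_j\qquad(j\ge1,\ k_i\ge0,\ z_i\in\{u_{\tau_i},v_{\tau_i}\}).$$

It is *correct* if all its answers are right, and *faulty* otherwise. A language *enforces* the system if it contains an infinite concatenation of rounds exactly when infinitely many of them are correct.

In the running example, $\neg\varphi$ enforces the system in which $\#=\{r\}$, $d$ is the letter $\emptyset$, and the tests are

$$(\{a,p\},\ \{b\},\ \{b,p\})\qquad\text{and}\qquad(\{a\},\ \{b,p\},\ \{b\}).$$

For the next two lemmas, let $\mathcal A$ be a co-Büchi automaton with $n$ states whose language enforces a test system. We first find a background word that absorbs faulty rounds.

**Lemma 2.** *There is a nonempty product $E$ of faulty rounds such that $T_0=\mathrm{Acc}(E^\omega)$ satisfies $E\cdot T_0=T_0$ and $EV\cdot T_0=T_0$ for every faulty round $V$.*

*Proof.* We use two standard facts (Perrin and Pin 2004). First, there is a morphism $\eta$ from nonempty words to a finite semigroup such that $\mathrm{Acc}(x_0x_1\cdots)$ depends only on $\eta(x_0),\eta(x_1),\ldots$. Second, every nonempty finite semigroup $S$ has an idempotent $e$ such that $eSe$ is a group with identity $e$.

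Let $S$ be the image of the nonempty products of faulty rounds, and choose such a product $E$ with $\eta(E)=e$. Clearly $E\cdot T_0=T_0$. Some power of $EVE$ has image $e$, so $\mathrm{Acc}((EVE)^\omega)=T_0$. Hence

$$EV\cdot T_0=EVE\cdot T_0=\mathrm{Acc}\big(EVE\,(EVE)^\omega\big)=T_0.\qquad∎$$

Next we find a state that checks a correct round, together with a separate path that can restart this state. This is where co-Büchi acceptance is used.

**Lemma 3.** *Let $W$ be a correct round and $m\ge1$. There are an unfolding $\rho$, an infinite path $\gamma$ in $\rho$, a state vertex $(f,t)$ of $\rho$ on a level that $\gamma$ visits, and $j\ge1$, such that:*

1. *no descendant of $(f,t)$ in $\rho$ lies on $\gamma$;*
2. *every vertex of $\gamma$ has a descendant $(f,t')$ with $t'\equiv t\pmod m$;*
3. *for every faulty round $V$ with $|V|=|W|$, some path in $\rho$ from $(f,t)$ to a literal, shifted to start on level $0$, is critical for $(E^jW,E^jV)$ relative to $T_0$.*

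*Proof.* Let $N=2^n+1$ and let $\rho$ be an accepting run on $(E^NW)^\omega$. Call a level a *boundary* if a period $E^NW$ starts there, and a *checkpoint* if one of the $N$ displayed copies of $E$ in a period starts there. A state vertex is *pending* if it lies on a checkpoint and its state is not in $T_0$.

Every boundary has a pending vertex. Otherwise $\mathcal A$ would accept some $(E^NW)^iE^\omega$, which has finitely many correct rounds.

Let $U$ be the set of vertices with infinitely many pending descendants on boundaries. It contains the root and is closed under ancestors, and each of its vertices has a successor in $U$. Some $g\in U$ has no proper descendant in $U$ with a state in $F$, since otherwise a path of $\rho$ would visit $F$ infinitely often. Let $\gamma$ be an infinite path from $g$ within $U$.

We claim that every vertex $x$ of $\gamma$ has a pending descendant outside $U$. Suppose that $x$ has none. Take a pending descendant $y$ of $x$ on a boundary. For $0\le i<N$, let $S_i$ be the set of states of those descendants of $y$ that lie in $U$ and are $i|E|$ levels after $y$. There are $i<i'$ with $S_i=S_{i'}$.

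Build a run tree on $E^\omega$ from the state of $y$ by following $\rho$ up to checkpoint $i'$, and continue each branch there as follows.

- If it arrives outside $U$, its vertex is not pending. Attach an accepting run on $E^\omega$.
- If it arrives in $U$, return to the vertex with the same state on checkpoint $i$, follow $\rho$ to checkpoint $i'$ again, and repeat.

A branch that returns forever uses only descendants of $g$ in $U$, so it eventually avoids $F$. The tree is therefore accepting. This contradicts the fact that $y$ is pending, and proves the claim.

Call a pending vertex *final* if none of its proper descendants on a boundary is pending. Final vertices and their descendants lie outside $U$. A pending vertex outside $U$ has only finitely many pending descendants on boundaries, so it has a final descendant. By the claim, so does every vertex of $\gamma$.

Classify final vertices by their state and their level modulo $m$. One class is reachable from infinitely many vertices of $\gamma$, and hence from all of them. Let $(f,t)$ be a descendant of $g$ in this class. Then (1) and (2) hold.

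The input from level $t$ to the next boundary is $E^jW$ for some $j\ge1$. All state descendants of $(f,t)$ on that boundary have states in $T_0$. After shifting by $t$ levels, all descendants up to that boundary therefore hold for $E^jW$. On the other hand, $f\notin T_0=E^jV\cdot T_0$ by Lemma 2. Starting from $(f,t)$ and always moving to a successor in $\rho$ that fails for $E^jV$ gives the path in (3). ∎

### 4.3 The Condition

**Theorem 1.** *Let $\mathcal A$ be a co-Büchi automaton that is existentially conflict-free for $p$ and whose language enforces a test system. There are $T\subseteq Q$, $K\in\mathbb N$ and, for every test $\tau$, a path $P_\tau$ from level $0$ to a literal, such that:*

1. *$P_\tau$ is critical for $(d^Ku_\tau,\,d^Kv_\tau)$ relative to $T$;*
2. *if $P_\sigma$ and $P_\tau$ are disjoint, then no conflicting pair starts in their first vertices.*

*Proof.* Let $n=|Q|$, $k=n4^n$, $m=k!\,|d|$ and $K=k+k!$. Take $E$ and $T_0$ from Lemma 2.

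*Choosing a round.* Write $\langle\tau\rangle=h_\tau d^ku_\tau$. The *orbit* of $S\subseteq Q$ consists of the sets $Y\cdot S$, where $Y$ is a possibly empty product of words $\langle\tau\rangle$. In the orbit of $T_0$, choose $T=Y_0\cdot T_0$ whose own orbit is smallest. Then the orbit of $\langle\tau\rangle\cdot T$ contains $T$, so some product ending in $\langle\tau\rangle$ fixes $T$. Let $Y_\tau$ be its $m$-th power, and let

$$W=\#\Big(\prod_\tau Y_\tau\Big)Y_0 .$$

This is a correct round. Obtain the faulty round $V_\tau$ by replacing the last answer of $Y_\tau$ with $v_\tau$. In both rounds, the suffix after this answer maps $T_0$ to $T$.

Apply Lemma 3 to $W$ and $m$. Let $R_\tau$ be the path in $\rho$ given for $V_\tau$, and let $t_\tau$ be the level of $\rho$ at which the replaced answer starts. All $t_\tau$ are congruent modulo $m$, because $m$ divides each $|Y_\tau|$ and all answers have the same length. The final literal of $R_\tau$ refers to a letter of the replaced answer. Hence $R_\tau$ has state vertices on all levels from $t$ to $t_\tau$.

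*Finding cycles.* For $0\le i\le k$, consider the triple

$$\big(\text{state of }R_\tau\text{ on level }t_\tau-i|d|,\quad d^iu_\tau\cdot T,\quad d^iv_\tau\cdot T\big).$$

Two of these $k+1$ triples coincide. The segment of $R_\tau$ between them is a cycle in the state graph, and its length divides $m$. Repeating it in both directions gives a periodic path $C_\tau$, defined on all levels, that meets $R_\tau$.

Now repeat the segment only backwards, temporarily allowing negative levels, and keep the part of $R_\tau$ after it. Let $P_\tau$ be the portion starting on level $t_\tau-K|d|$, shifted to level $0$. Since the whole triple repeats, $P_\tau$ satisfies (1).

Let $\theta$ be the common residue of the numbers $t_\tau-K|d|$ modulo $m$. The first $m$ steps of $P_\tau$ lie in its periodic part. They therefore agree with the $m$ steps of $C_\tau$ from any level congruent to $\theta$.

*Reaching two cycles at once.* Suppose that $P_\sigma$ and $P_\tau$ are disjoint. Then $C_\sigma$ and $C_\tau$ are disjoint. Let $R'_\sigma$ follow $R_\sigma$ until it meets $C_\sigma$, and then follow $C_\sigma$. Define $R'_\tau$ likewise. By symmetry, assume that $R'_\tau$ joins its cycle on level $l$ and that $R'_\sigma$ joins its cycle no later.

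Define a third path $\Gamma$. It follows $\gamma$ from level $t$ to level $l$, continues to a vertex $(f,t')$ with $t'\equiv t\pmod m$ by Lemma 3(2), and then follows the shifted copy of $R'_\tau$. Shifting by a multiple of $m$ preserves $C_\tau$, so $\Gamma$ eventually follows $C_\tau$.

Choose a level $z\equiv\theta\pmod m$ after all three paths have joined their cycles. Let $X$ be the set of state vertices of $\rho$ on level $t$, and let $X'$ consist of the vertices of $C_\sigma$ and $C_\tau$ on level $z$. All three paths lead from $X$ to $X'$, and no vertex lies on all three:

- up to level $l$, the paths $R'_\tau$ and $\Gamma$ are disjoint by Lemma 3(1);
- from level $l$ on, the paths $R'_\sigma$ and $R'_\tau$ are disjoint.

Menger's theorem (Menger 1927) states that, in a finite directed graph, the maximum number of disjoint paths from $X$ to $X'$ equals the minimum size of a vertex set meeting all such paths. So there are two disjoint paths from $X$ to $X'$. They end in the first states of $P_\sigma$ and $P_\tau$.

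A conflicting pair starting in the first vertices of $P_\sigma$ and $P_\tau$ could be shifted to level $z$ and appended to these paths. The result would start in $\rho$, contradicting Lemma 1(1). ∎

The running example violates this condition.

**Theorem 2.** *No alternating Büchi automaton for $\varphi$ is universally conflict-free for $p$.*

*Proof.* Otherwise Theorem 1 applies to the dual automaton and the two tests for $\neg\varphi$ given above. One path is critical for $(d^K\{b\},\,d^K\{b,p\})$ and the other for the reversed pair. They are disjoint, because the vertices of one hold for $d^K\{b\}$ and those of the other fail for it. They end in $(\neg p,K+1)$ and $(p,K+1)$, so they form a conflicting pair. This contradicts Theorem 1(2). ∎

## 5 Undecidability of Compilation

The reduction uses two bits $x,y$ that are promised to be equal. Branches that expect $00$ and branches that expect $11$ can coexist in two ways. In *mode $\alpha$*, the former read $\neg x$ and the latter read $y$. In *mode $\beta$*, the former read $\neg y$ and the latter read $x$.

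The mode may depend on a context written after the two bits. We will see that it cannot change when a single bit of the context changes. We arrange for the contexts to follow a computation, forcing mode $\alpha$ at its start and mode $\beta$ if it ends with the output *no*.

### 5.1 Encoding Counter Machines

Let $M$ be a deterministic two-counter machine, started with zero counters in a non-halting state. Its halting states are labeled *yes* or *no*, and every non-halting configuration has exactly one successor. Such machines effectively simulate arbitrary programs without input (Minsky 1967).

Add a third counter that increases in every step, and add to the control state a parity bit that flips in every step. Write $c_0$ for the initial configuration. Let $\Delta$ consist of the control states and the pairs in $\{1,2,3\}\times\{0,1\}$. We identify the configuration with control state $\kappa$, parity $\pi$ and counter values $n_1,n_2,n_3$ with the set

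$$\{(\kappa,0),\ ((1,\pi),n_1),\ ((2,\pi),n_2),\ ((3,\pi),n_3)\}\subseteq\Delta\times\mathbb N .$$

If $c\to c'$ is a step, then $c$ and $c'$ have different parities. So they are disjoint, and $c\cup c'$ includes no third configuration.

**Definition 3 (Context).** A *context* is a set $s$ such that, for some step $c\to c'$, we have $s\subseteq c\cup c'$ and $s$ includes $c$ or $c'$. The step need not be reachable from $c_0$.

We first use the variables $\Theta=\{r,a_0,a_1,b,o,x,y\}\cup\Delta$. An *answer* with bits $\xi\eta\in\{0,1\}^2$ and context $s$ is a word made of three parts:

- the letter $\{b\}$;
- a letter consisting of $o$, together with $x$ if $\xi=1$ and $y$ if $\eta=1$;
- the letters $\{o\}\cup\{j\in\Delta:(j,i)\in s\}$ for $i=0,\ldots,\lambda$, where $\lambda$ is at least every index in $s$.

The answer is *legal* if $\xi=\eta$, or if $\xi\eta=10$ and $s=c_0$, or if $\xi\eta=01$ and $s$ is a halting configuration labeled *no*.

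An *item* is a word $\{a_i\}\{o\}^jz$ with $j\ge0$ and $z$ a legal answer. It *passes* if both bits of $z$ equal $i$. An infinite word is *well-formed* if it is an infinite sequence of rounds, each consisting of $\{r\}$ and finitely many items, at least one. A well-formed word is *good* if infinitely many of its rounds contain only passing items.

To use a single variable, write the letters over $\{p\}$ as $0$ and $1$. Encode a letter over $\Theta$ with characteristic vector $e_1\cdots e_{|\Theta|}$ by the block

$$110\;e_10\;e_20\cdots e_{|\Theta|}0 .$$

Let $L_M$ consist of the encodings of good words and of all binary words that do not encode a well-formed word.

**Lemma 4.** *An LTL formula $\psi_M$ over $\{p\}$ that defines $L_M$ is computable from $M$.*

*Proof.* In an encoding, the factor $11$ occurs exactly at the starts of blocks. So first-order logic over $(\mathbb N,<,p)$ can express that a word is an encoding and can read the encoded letters.

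To express that an answer carries a context, quantify over the three counter positions of a configuration included in it, and take a disjunction over the instructions that lead to or from that configuration. The counter values of the other configuration differ by at most one, so they are definable too. Legality, well-formedness and goodness are then first-order conditions on the intervals between markers.

Every first-order sentence on infinite words translates effectively into LTL (see Diekert and Gastin 2008). ∎

### 5.2 Machines with Output Yes

**Theorem 3.** *If $M$ halts with output yes, then $L_M$ has a weak automaton that is existentially conflict-free for $p$.*

*Proof.* Suppose that $M$ halts after $e$ steps in configuration $c_e$. Let $Z$ be the connected component of $c_0$ in the undirected configuration graph. By determinism, every configuration in $Z$ leads to $c_e$. Because of the third counter, it does so in at most $e$ steps. Hence $Z$ is finite, and it contains no configuration labeled *no*. The configurations included in a context are either all in $Z$ or all outside $Z$.

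*Selecting the mode.* Consider finite words over $\Theta$ in which every letter contains $o$, and read their $\Delta$-parts as subsets of $\Delta\times\mathbb N$. Let $K_\alpha$ consist of those that include a configuration in $Z$, and $K_\beta$ of those that include a configuration outside $Z$. Both languages are regular, since $Z$ is finite. Both are closed under adding variables to letters.

Take finite automata for them and let each transition test only the variables that are true in its letter. Give their final states the transition formula *true*. This yields states $\alpha$ and $\beta$ that check for a prefix in $K_\alpha$ and $K_\beta$, respectively, using only positive literals. At the start of a context in a well-formed word, exactly one of them succeeds.

*Checking rounds.* Let $\mathcal B$ contain these two automata and the following states, with $q_G$ initial:

$$\begin{aligned}
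\delta(q_G)&=q_G\wedge q_F\\
\delta(q_F)&=q_F\vee(r\wedge q_N)\\
\delta(q_N)&=r\vee(o\wedge q_N)\vee(a_0\wedge w_0)\vee(a_1\wedge w_1)\\
\delta(w_0)&=(o\wedge w_0)\vee\big(b\wedge q_N\wedge((\alpha'\wedge q_x)\vee(\beta'\wedge q_y))\big)\\
\delta(w_1)&=(o\wedge w_1)\vee\big(b\wedge q_N\wedge((\alpha'\wedge q_y)\vee(\beta'\wedge q_x))\big)\\
\delta(q_x)&=(\neg x\wedge\alpha)\vee(x\wedge\beta)\\
\delta(q_y)&=(y\wedge\alpha)\vee(\neg y\wedge\beta)\\
\delta(\alpha')&=\alpha,\qquad\delta(\beta')=\beta .
\end{aligned}$$

An infinite path is accepting exactly when it stays in $q_G$, so $\mathcal B$ is weak.

Consider an item of a well-formed word.

- If $\alpha$ succeeds on its context, its bits are $00$, $11$ or $10$. The state $w_0$ checks $\neg x$, and $w_1$ checks $y$.
- If $\beta$ succeeds, its bits are $00$, $11$ or $01$. The state $w_0$ checks $\neg y$, and $w_1$ checks $x$.

In both cases the check succeeds exactly when the item passes. The state $q_N$ applies it to all items up to the next $r$. So $\mathcal B$ accepts a well-formed word exactly when the word is good.

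Only $q_x$ mentions $x$, only $q_y$ mentions $y$, and all other variables occur only positively. An unfolding chooses one term per state and level. Thus $\mathcal B$ is existentially conflict-free for every variable in $\Theta$.

*Passing to one variable.* Replace each term of each state by its own chain of fresh states, so that one step of $\mathcal B$ takes one block. The chain tests each literal of the term, as $p$ or $\neg p$, at the offset of its variable. It then moves to the states of the term. The resulting automaton is weak, and its unfoldings correspond to those of $\mathcal B$. Different variables have different offsets, so it is existentially conflict-free for $p$.

The encodings of well-formed words have a deterministic Büchi automaton, which parses the input and visits a Büchi state at each new round. Their complement therefore has a nondeterministic weak automaton, which guesses a point after which no Büchi state is visited. This automaton has no conflicts.

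Take the disjunction of the two weak automata on disjoint state sets. Every unfolding uses only one of them, and the language is $L_M$. ∎

### 5.3 Machines with Output No

**Theorem 4.** *If $M$ halts with output no, then no co-Büchi automaton for $L_M$ is existentially conflict-free for $p$.*

*Proof.* Let $c_0\to\cdots\to c_e$ be the computation. Pass from $c_i$ to $c_{i+1}$ by adding the elements of $c_{i+1}$ one at a time and then removing those of $c_i$ one at a time. This gives a sequence of contexts from $c_0$ to $c_e$ in which neighbors differ in one element.

Fix a sufficiently large common answer length, and write $z(\xi\eta,s)$ for the answer with bits $\xi\eta$ and context $s$. Form a test system with $\#=\{r\}$ and $d=\{o\}$. For each context $s$ in the sequence, include the tests

$$(\{a_0\},\ z(00,s),\ z(11,s))\quad\text{and}\quad(\{a_1\},\ z(11,s),\ z(00,s)).$$

Include also the two *endpoint tests*

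$$(\{a_0\},\ z(00,c_0),\ z(10,c_0))\quad\text{and}\quad(\{a_0\},\ z(00,c_e),\ z(01,c_e)).$$

Encode all these words over $\{p\}$. Every answer is legal, the right answers pass, and the wrong answers do not. Hence $L_M$ enforces the system.

Suppose that a conflict-free automaton exists, and apply Theorem 1. Let $P_s$ and $P'_s$ be the paths of the first and second test for $s$. We omit the common prefix $d^K$ from the notation. We write $x,\neg x,y,\neg y$ for the literal vertices that read the encoded bits $x$ and $y$ of the answer. Their levels do not depend on $s$.

*Every context has a mode.* The path $P_s$ ends in $\neg x$ or $\neg y$, and $P'_s$ ends in $x$ or $y$. The vertices of $P_s$ hold for $z(00,s)$ and those of $P'_s$ fail for it, so the paths are disjoint. By Theorem 1(2), they do not form a conflicting pair. They therefore end either in $\neg x$ and $y$, which we call mode $\alpha$, or in $\neg y$ and $x$, which we call mode $\beta$.

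*The endpoints have different modes.* The path of the first endpoint test ends in $\neg x$. Its vertices hold for $z(00,c_0)$, so it is disjoint from $P'_{c_0}$. Hence $P'_{c_0}$ cannot end in $x$, and $c_0$ has mode $\alpha$. Likewise, the path of the second endpoint test ends in $\neg y$ and is disjoint from $P'_{c_e}$. So $c_e$ has mode $\beta$.

*A change of mode gives a conflict.* There are now neighbors $s$ and $s'$ of modes $\alpha$ and $\beta$, respectively. Put $u=z(00,s)$ and $v=z(00,s')$. These words differ in exactly one position.

The paths $P_s$ and $P'_{s'}$ end in $\neg x$ and $x$. By Theorem 1(2), they share a vertex $h$, which holds for $u$ and fails for $v$. Similarly, $P'_s$ and $P_{s'}$ end in $y$ and $\neg y$. They share a vertex $h'$, which holds for $v$ and fails for $u$.

Using Lemma 1(2), form two new paths.

- Follow $P_s$ to $h$, and continue to a literal along a path critical for $(u,v)$.
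- Follow $P'_s$ to $h'$, and continue to a literal along a path critical for $(v,u)$.

All vertices of the first path hold for $u$ and all vertices of the second fail for $u$, so they are disjoint. They end in complementary literals at the only position where $u$ and $v$ differ. This is a conflicting pair starting in the first vertices of the disjoint paths $P_s$ and $P'_s$, contrary to Theorem 1(2). ∎

### 5.4 The Compilation Problem

**Theorem 5.** *Given an LTL formula over $\{p\}$, it is $\Sigma^0_1$-complete, and hence undecidable, whether it has an equivalent alternating automaton in any one fixed class among the following:*

1. *universally conflict-free Büchi automata;*
2. *existentially conflict-free co-Büchi automata;*
3. *universally conflict-free weak automata;*
4. *existentially conflict-free weak automata.*

*Proof.* Each problem is recursively enumerable, since we can enumerate automata and decide both membership in the class and equivalence to the formula. By duality, it remains to prove hardness for (2) and (4).

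Fix one of these classes, and let $D$ be the recursively enumerable set of machines $M$ for which $\psi_M$ has an automaton in it. By Theorems 3 and 4, $D$ contains every machine with output *yes* and none with output *no*.

Given a program $\Pi$, use the recursion theorem to compute a machine $M$ that runs $\Pi$ and an enumeration of $D$ in parallel. It outputs *yes* if $\Pi$ halts first, and *no* if $M$ itself is enumerated first. The second case cannot occur, because it would put a machine with output *no* into $D$. Thus $M\in D$ if and only if $\Pi$ halts. ∎

**Corollary 1.** *For each of the four classes, no computable function of $|\psi|$ bounds the number of states of a smallest automaton for $\psi$ in the class, as $\psi$ ranges over the LTL formulas over $\{p\}$ that have one.*

*Proof.* Up to renaming states and rewriting positive formulas equivalently, there are finitely many automata over $\{p\}$ with a given number of states, and they can be listed. A computable bound would make the search in Theorem 5 terminate. ∎

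LTL formulas translate effectively into weak automata, so the problems are also undecidable when the input is an automaton to be repaired.

The results also survive if conflicts are forbidden only in unfoldings whose infinite paths all satisfy the acceptance condition. To see this, replace by *false* every state from which no such unfolding starts. This preserves the language. By memoryless determinacy, every finite initial part of a remaining unfolding extends to one that satisfies the acceptance condition. The relaxed condition therefore defines the same languages.

## 6 Conclusion

We have shown that universally conflict-free Büchi automata do not capture LTL, and that the formulas they do capture form an undecidable set. An extension of conflict repair beyond safety that handles all inputs must therefore change its target. It can use co-Büchi acceptance for universal quantifiers, or a condition closer to the semantic normal form. Both are always available by Proposition 1.

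Two questions remain open. The automata in Theorem 3 rely on branches sharing a vertex of the unfolding, and their state graphs have cycles other than self-loops. Our impossibility results apply equally to the stricter condition on tree-shaped unfoldings and to very weak automata, but our undecidability proof covers neither variant.

## References

- Akshay, S.; Cantarella, A.; Chakraborty, S.; Finkbeiner, B.; and Metzger, N. 2026. Knowledge compilation for quantification in alternating automata. arXiv:2605.02017.
- Akshay, S.; Chakraborty, S.; Goel, S.; Kulal, S.; and Shah, S. 2018. What's hard about Boolean functional synthesis? In *CAV*.
- Barceló, P.; Figueira, D.; and Morvan, R. 2023. Separating automatic relations. In *MFCS*.
- Darwiche, A. 2001. Decomposable negation normal form. *J. ACM* 48(4).
- Diekert, V., and Gastin, P. 2008. First-order definable languages. In *Logic and Automata: History and Perspectives*.
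- Emerson, E. A., and Jutla, C. S. 1991. Tree automata, mu-calculus and determinacy. In *FOCS*.
- Gopalan, P.; Kolaitis, P. G.; Maneva, E.; and Papadimitriou, C. H. 2009. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM J. Comput.* 38(6).
- Karchmer, M., and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3(2).
- Kuperberg, D. 2023. Positive first-order logic on words and graphs. *Log. Methods Comput. Sci.* 19(3).
- Menger, K. 1927. Zur allgemeinen Kurventheorie. *Fund. Math.* 10.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Miyano, S., and Hayashi, T. 1984. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32.
- Muller, D. E., and Schupp, P. E. 1987. Alternating automata on infinite trees. *Theor. Comput. Sci.* 54.
- Perrin, D., and Pin, J.-É. 2004. *Infinite Words*. Elsevier.
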